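# A SHARP GAUSSIAN NOISE THRESHOLD FOR HIGH-DIMENSIONAL CONVEX MINIMIZATION UNDER QUANTIZATION ERROR

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex $B$-Lipschitz function on $\mathbb R^p$, with a minimizer in the unit ball, is measured $N$ times. Each value is corrupted by additive noise and then rounded to a multiple of $h$. We study how the minimax error depends on the noise when $B\ge 4p^3h$ and $\log(B/h)\ll\log N\ll p$. For Gaussian noise of standard deviation $\sigma\le B/2$, let $\rho$ be the limit of $\sigma\sqrt{8\log N}/h$. The error is of order $ph/\log N$ if $\rho<1$, and is at most $27h$ if $\rho>1$. For $\rho\le0.9$ it is asymptotic to $\frac14(1+\sqrt{1-\rho})^2\,ph/\log N$. The upper bounds are attained by one method of SPSA type that does not know the noise law. We bound its error for every law with exponential tails on the scale $B$. For unimodal laws this bound is optimal up to a polynomial factor in the budget, a doubly logarithmic factor in the error, and an additive $O(h)$.

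*stochastic approximation, SPSA method, convex optimization, quantization, dither, minimax error*

## 1 Introduction

Noise added before a quantizer can be useful, because it makes the law of the reading depend on where the input lies within a quantization cell. For the estimation of a scalar this effect is well understood (cf. [13]). Gerencsér and Vágó [6] carried it over to function minimization. They showed that the simultaneous perturbation stochastic approximation (SPSA) method of [17] minimizes a smooth function from quantized values without knowledge of the noise law. They also observed that it deteriorates when the noise is too weak, and asked how the intensity should be tuned.

Their analysis concerns one algorithm in a fixed dimension, as the number of measurements tends to infinity. We ask how the best accuracy that *any* method can reach with a *given* budget depends on the noise.

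Let $q(x)=kh$ for $kh-h/2\le x<kh+h/2$, $k\in\mathbb Z$. A measurement at $\theta\in\mathbb R^p$ returns

$$M=q(L(\theta)+\eta),$$

with a fresh independent copy of the noise $\eta$ each time. Fix $B\ge h$. We assume that $L$ is convex and $B$-Lipschitz, that $|L(0)|\le B$, and that $L$ has a minimizer $\theta^*$ in the Euclidean unit ball $D_0$. Of the noise we assume only

$$\mathrm E\exp(|\eta|/B)\le2. \tag{1}$$

The *minimax error* $\epsilon_N$ is the infimum of those $\epsilon$ for which some adaptive randomized method, using $N$ measurements, achieves $L(\hat\theta)-L(\theta^*)\le\epsilon$ with probability at least $2/3$ for every such $L$. In this definition the method may know the noise law.

For Gaussian noise, in the regime described in the abstract, we prove

$$\epsilon_N\sim\Big(\frac{1+\sqrt{1-\rho}}{2}\Big)^2\frac{ph}{\log N},\qquad 0\le\rho\le0.9. \tag{2}$$

The order $ph/\log N$ persists for all $\rho<1$, while for $\rho>1$ the error is at most $27h$. Thus noise below the level $h/\sqrt{8\log N}$ improves the error only by a constant factor, and noise above that level removes the dimension from it. The exact constant remains open for $0.9<\rho\le1$. We do not treat accuracies finer than a constant multiple of $h$, which are the subject of [6].

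## 2 The method

Rounding may be regarded as a bounded error. With errors of size $h$, simulated annealing reaches accuracy $O(ph)$ in polynomially many evaluations [2]. Lower bounds were given in [16, 14], and the finite-budget version in [12] gives the order $ph/\log N$ when the Lipschitz constant is large. For smooth classes see also [11]. These lower bounds use errors designed by an adversary, and do not describe the benefit of noise added before rounding. Gradient estimation through an unknown monotone link is studied in [4].

The difficulty here is that the cost of detecting a small change of $L$ varies by a power of $N$ across a quantization cell. Our method uses cheap measurements to sample an approximate sublevel set, and contracts the sample slightly towards the current iterate. After the contraction, any significant SPSA gradient found near the current level gives a step towards $\theta^*$, however far from the iterate it was found.

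The ingredients taken from elsewhere are the SPSA difference [17], gauges computed from membership information (cf. [9]), Metropolis sampling of Lipschitz log-concave densities [1], normalized steps (cf. [7]), and a dyadic trade-off between points and repetitions (cf. [10]).

**Conventions.** Put

$$Q=\lceil\max\{Q_0,\,p,\,B/h,\,\log N\}\rceil,\qquad K=Q^4,$$

where $Q_0$ is a sufficiently large absolute constant. Except in the statements of the theorems and the definition (5) below, we take $h=1$. A quantity is *negligible* if it is at most $\exp(-c_0Q^2)$ for an absolute constant $c_0>0$. The method has a parameter $1\le n\le N$.

**Coarse readings.** As in [6], let $\mu(y)=\mathrm Eq(y+\eta)$ and $\bar L=\mu\circ L$. The function $\mu$ is nondecreasing, $\mu(y+1)=\mu(y)+1$, and $\mu(y)-y$ has oscillation at most $1$. By (1) and Bernstein's inequality, an average of $Q^{O(1)}\zeta^{-2}$ measurements estimates $\bar L(z)$ within $\zeta\le1$, except with negligible probability. Write $\hat L(z)$ for this estimate with $\zeta=1/2$. When two such readings are accurate,

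$$|\hat L(z)-\hat L(z')-L(z)+L(z')|\le2. \tag{3}$$

**The sampler.** Given $\theta\in D_0$ and a reading $\hat L(\theta)$, put

$$\psi(z)=\min\{1,(\bar L(z)-\hat L(\theta)-2)_+\}\quad\text{if }|z-\theta|\le2,$$

and $\psi(z)=1$ otherwise. Define

$$\Gamma(v)=\int_0^\infty\psi(\theta+v/\lambda)\,d\lambda,\qquad F(z)=2p\,(\Gamma(z-\theta)-1)_+ .$$

Start from a uniform point of the ball of radius $1/Q$ about $\theta$, and make $T=Q^9$ steps. From $z$, propose $z'=z+Q^{-3}\xi'$, where the coordinates of $\xi'$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Move with probability $\frac12\min\{1,e^{F(z)-F(z')}\}$, using fresh estimates of both values of $F$ with accuracy $1/(12T)$. Return the final point.

**Probes.** Let $c=Q^{-6}$, let $[w,w']$ be a segment with $\|w'-w\|_1\le c$, and let $k$ be an integer. Draw $\omega$ uniformly from the segment. Draw $\xi$ with independent coordinates of density $\frac12e^{-|x|}$, and let $\Delta=\operatorname{sign}\xi\in\{-1,1\}^p$. Take measurements $M^\pm$ at $\omega\pm c\xi$ and form

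$$X=\big(1\{M^+\ge k\}-1\{M^-\ge k\}\big)\Delta .$$

A *probe of length $m$* consists of $m$ independent copies of $X$. Let $G$ be their sum and $V$ the number of nonzero copies. The probe is *significant* if $|G|\ge Q^5\sqrt{V+1}$.

**The iteration.** Fix a trial accuracy $\epsilon\ge23$ and put $s=18/\epsilon$. One step from $\theta$ is as follows.

1. Take a reading $\hat L(\theta)$.
2. For each $i=0,\dots,\lceil\log_2n\rceil$, draw $\lceil Q^3n2^{-i}\rceil$ independent points $a$ from the sampler. Keep those with $|a-\theta|\le2$ and $\hat L(a)\le\hat L(\theta)+6$.
3. For each point kept, let $z(a)=(1-s)a+s\theta$. Cut $[\theta,z(a)]$ into $Q^7$ equal pieces $[w,w']$, with $w$ the endpoint nearer to $\theta$. Keep the pieces with $\hat L(w)\ge\hat L(\theta)-5$. Probe each of them at every $|k|\le K$, with length $m=Q^{36}2^i$.
4. If no probe is significant, keep $\theta$. Otherwise take the first significant probe and, with $\Pi$ the projection onto $D_0$, replace $\theta$ by

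$$\Pi\Big(\theta-\frac1{2Q}\frac G{|G|}\Big). \tag{4}$$

Run $5Q^2$ steps from $0$ for every integer $\epsilon\in[23,Q+24]$. Among all the iterates, including $0$, return one with the smallest coarse reading.

## 3 The main result

For $\alpha,\beta\in[0,1]$ define the binary Hellinger distance by

$$d(\alpha,\beta)^2=(\sqrt\alpha-\sqrt\beta)^2+(\sqrt{1-\alpha}-\sqrt{1-\beta})^2 .$$

Let $S_k(y)=P(q(y+\eta)\ge kh)$ and $D(y,u)=\max_kd(S_k(y),S_k(y-u))$. With $\inf\emptyset=\infty$, put

$$\Lambda(n)=\sup_y\ \inf\Big\{\frac{u}{\log(nD(y,u)^2)}:\ 0<u\le h,\ nD(y,u)^2>1\Big\}. \tag{5}$$

This quantity does not depend on the dimension. Informally, detecting a drop of $u$ from level $y$ costs $D^{-2}$ measurements, so a budget $n$ pays for $nD^2$ trial points. At height $\epsilon$ above the minimum, the best of these gains about $(\epsilon/p)\log(nD^2)$ or more. Progress should therefore be possible as long as $\epsilon>p\Lambda(n)$.

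**Theorem 1.** *There is an absolute constant $C$ such that the following holds under (1).*

*(a) Let $N\ge Q^C$ and $n=NQ^{-C}$. The method of Section 2, which depends only on $p,h,B,N$, uses at most $N$ measurements. With probability at least $0.99$,*

$$L(\hat\theta)-L(\theta^*)\le p\Lambda(n)+26h .$$

*(b) If the noise is unimodal and $B\ge4p^3h$, then, with $n'=NQ^C$,*

$$\epsilon_N\ge\frac{p\Lambda(n')}{2\lceil\log_2\log n'\rceil}-h .$$

Here unimodal means that the distribution function is convex to the left of some point and concave to its right.

We first record some elementary facts. The metric $d$ does not decrease when the interval between its arguments is enlarged, and

$$|\alpha-\beta|\le d,\qquad d^2\le2|\alpha-\beta|,\qquad d^2\min\{\alpha,1-\alpha\}\le2(\alpha-\beta)^2. \tag{6}$$

For $|y|\le5Q$, a reading outside $(-K,K)$ has negligible probability. Since $S_k(y)-S_k(y-1)=P(q(y+\eta)=k)$, it follows that

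$$\max_{|k|\le K}\big(S_k(y)-S_k(y-1)\big)\ge1/(3K). \tag{7}$$

Put $\bar S_k(z)=\mathrm ES_k(L(z+c\xi))$. The event $\|\xi\|_\infty>Q^2$ has negligible probability, so up to negligible additive terms

$$S_k(L(z)-1/p)\le\bar S_k(z)\le S_k(L(z)+1/p). \tag{8}$$

### Proof of part (a)

**Lemma 1.** *The sampler needs $Q^{O(1)}$ measurements. If $\hat L(\theta)$ is accurate, there is a convex body $A\ni\theta^*$ on which $|a-\theta|\le2$ and $L(a)\le L(\theta)+4$, with the following property. Let $U$ be the uniform law on $A$. The sampler hits any measurable $E\subset A$ having $U(E)\ge1/(12n)$ with probability at least $U(E)/4$.*

*Proof.* For $0\le t<1$ the set $A_t=\{\psi\le t\}$ is convex. It contains $\theta^*$ and the ball of radius $1/Q$ about $\theta$. On it $|z-\theta|\le2$ and $L(z)\le L(\theta)+4$.

By Fubini's theorem, $\Gamma$ is the average over $t$ of the gauges of the sets $A_t-\theta$. Hence $\Gamma$ is convex, positively homogeneous and $Q$-Lipschitz. The body $A=\{z:\Gamma(z-\theta)\le1\}$ contains $A_0$, and each of its points lies in the closure of some $A_t$. This gives the stated geometric properties.

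The integrand defining $\Gamma(v)$ is monotone, lies in $[0,1]$, and vanishes for $\lambda\ge Q|v|$. A Riemann sum with $J$ terms, each value of $\psi$ being estimated within $1/J$, therefore has error at most $2Q|v|/J$. The chain stays within distance $T+1$ of $\theta$, so $Q^{O(1)}$ measurements suffice.

Let $\nu$ be the probability measure with density proportional to $e^{-F}$. We have

$$e^{-F(z)}=\int_0^\infty1\{\Gamma(z-\theta)\le1+x/(2p)\}\,e^{-x}dx,\qquad (1+x/(2p))^p\le e^{x/2}.$$

Thus $\nu\ge U/2$ and $\int|z-\theta|^2d\nu=O(1)$. Every log-concave law satisfies the Poincaré inequality with constant at most an absolute multiple of the trace of its covariance [8, 3]. So $\operatorname{Var}_\nu f\le O(1)\int|\nabla f|^2d\nu$ for locally Lipschitz $f$.

Consider the chain with exact values of $F$. It is lazy and reversible for $\nu$, and it accepts each proposal with probability at least $1/(2e)$. For $f\in L^2(\nu)$ and $Z\sim\nu$, put

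$$\tilde f(z)=\mathrm Ef(z+Q^{-3}\xi'),\qquad \mathcal D=\mathrm E\big(f(Z+Q^{-3}\xi')-f(Z)\big)^2.$$

The score of $\xi'$ has mean zero and covariance $\pi^2I$. By the Cauchy–Schwarz inequality, $\int|\nabla\tilde f|^2d\nu\le\pi^2Q^6\mathcal D$ and $\int(f-\tilde f)^2d\nu\le\mathcal D$. Hence $\operatorname{Var}_\nu f=O(Q^6)\mathcal D$.

The Dirichlet form is at least $\mathcal D/(4e)$, so the spectral gap is at least a constant times $Q^{-6}$. The initial density relative to $\nu$ is at most $2(2Q)^p$. After $T$ steps the total variation distance from $\nu$ is therefore negligible.

Finally, accurate estimates of $F$ preserve at least the fraction $1-1/(6T)$ of both the acceptance and the rejection probability. Allowing for inaccurate estimates, the actual kernel dominates $1-1/(4T)$ times the exact one. The actual output law thus dominates $3/4$ of the exact one, and the claim follows. ∎

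**Lemma 2.** *For a probe let $g=\mathrm EX$. Then $g=2c\,\mathrm E\nabla\bar S_k(\omega)$, and except with negligible probability:*

*(i) if the probe is significant, then $|G-mg|\le Q^{-2}|G|$;*

*(ii) if $m\,d(\bar S_k(w),\bar S_k(w'))^2\ge Q^{12}$, then the probe is significant.*

*Proof.* The formula for $g$ follows by differentiating the density of $\xi$. Let $\pi_0=P(X\ne0)$. By Bernstein's inequality, $V$ and all coordinates of $G$ are within $O(Q\sqrt{m\pi_0}+Q^2)$ of their means, except with negligible probability. On this event

$$|G-mg|\le Q^3\sqrt{V+1},\qquad \sqrt{V+1}=O(\sqrt{m\pi_0}+Q), \tag{9}$$

which proves (i).

Let $\alpha=\bar S_k(w)$, $\beta=\bar S_k(w')$ and $d=d(\alpha,\beta)$. A shift of $\ell_1$-length at most $c$ changes the density of $c\xi$ by a factor at most $e$. Hence $\pi_0\le2e\min\{\alpha,1-\alpha\}$. Also $\langle g,w'-w\rangle=2c(\beta-\alpha)$, so $|g|\ge2|\alpha-\beta|$. By (6), $|g|\ge d^2$ and $|g|^2\ge d^2\pi_0/e$. Under the hypothesis of (ii) this gives

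$$m|g|\ge\max\{Q^{12},\,Q^6\sqrt{m\pi_0/e}\},$$

and (9) implies significance. ∎

By Lemma 1 and the choice of the lengths $m$, the whole method uses $nQ^{O(1)}$ measurements. This determines $C$. Each coarse reading and each probe uses fresh measurements. By a union bound we may assume that all coarse readings are accurate and that Lemma 2 holds for all probes.

**Lemma 3.** *If $L(\theta)-L(\theta^*)>\epsilon$, every significant probe of the step satisfies $\langle G,\theta-\theta^*\rangle\ge|G|/(2Q)$.*

*Proof.* By (3), a piece that is probed has $L(w)\ge L(\theta)-7$. Moreover $w=(1-s)a'+s\theta$ for some $a'\in[\theta,a]$, and $L(a')\le L(\theta)+8$. Let $|x-w|\le1/Q$ and $|v|\le1/Q$, and put $b=s(\theta^*-\theta+v)$. Then

$$x+b=(1-s)a'+s\theta^*+(x-w)+sv .$$

Convexity and the Lipschitz bound give

$$L(x+b)\le L(\theta)+10-s\epsilon=L(\theta)-8\le L(x).$$

Consequently $S_k(L(x+tb))\le S_k(L(x))$ for all $0\le t\le1$.

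Split the density of $\xi$ into two parts using the cutoff $\min\{1,(Q^2+1-\|\xi\|_\infty)_+\}$. On the support of the first part, $x=\omega+c\xi$ satisfies $|x-w|\le1/Q$. So its contribution to $\bar S_k$ has a nonpositive derivative at $\omega$ in the direction $b$. The gradient of the second part has negligible $L^1$ norm. Hence $\langle g,\theta^*-\theta+v\rangle$ is bounded above by a negligible quantity.

Taking $v=g/(Q|g|)$, we get $m\langle g,\theta-\theta^*\rangle\ge m|g|/Q-1$. By Lemma 2(i) and $|\theta-\theta^*|\le2$,

$$\langle G,\theta-\theta^*\rangle\ge(1-Q^{-2})|G|/Q-1-2Q^{-2}|G|\ge|G|/(2Q).\qquad∎$$

**Lemma 4.** *If $L(\theta)-L(\theta^*)>\epsilon\ge p\Lambda(n)+23$, then, except with negligible probability, some probe of the step is significant.*

*Proof.* Let $y$ be the larger of $L(\theta)$ and a median of $L(z(a))$ for $a\sim U$. By (5) there is $u\in(0,1]$ such that $D=D(y-1/p,u)$ satisfies

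$$nD^2>1,\qquad \exp\Big(-\frac{pu}{\epsilon-21}\Big)\ge\frac1{nD^2}. \tag{10}$$

Let $k$ attain the maximum defining $D$. Since $D^2>1/n$, we have $|k|\le K$. Call a point *high* if its value is at least $y$, and *low* if its value is at most $y-u-2/p$.

*Low points are frequent enough.* Put $t=(u+2/p)/(\epsilon-18)$. Suppose that $a'\in A$ and $L(z(a'))\le y$. Then $a=(1-t)a'+t\theta^*$ lies in $A$, and

$$z(a)=(1-t)z(a')+ts\,\theta+t(1-s)\theta^*.$$

Thus $L(z(a))\le y-t(1-s)\epsilon$, so $z(a)$ is low. By (10), the set of such $a$ has $U$-measure at least

$$\tfrac12(1-t)^p\ge\tfrac12\exp\Big(-\frac{pu+2}{\epsilon-21}\Big)\ge\frac1{6nD^2}.$$

*Either the low or the high points can be told from $\theta$.* Write $\alpha=S_k(y-1/p)$ and $\beta=S_k(y-1/p-u)$. Choose $\gamma\in[\beta,\alpha]$ with $d(\beta,\gamma)=d(\gamma,\alpha)\ge D/2$. By (8), up to negligible terms, $\bar S_k\ge\alpha$ at high points and $\bar S_k\le\beta$ at low points. Put

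$$d^*(z,z')=\max_{|j|\le K}d(\bar S_j(z),\bar S_j(z')).$$

If $\bar S_k(\theta)\ge\gamma$, every low point is at $d^*$-distance at least $D/3$ from $\theta$. Otherwise the same is true of every high point. In that case $\theta$ is not high, so $y$ is the median and $z(a)$ is high with $U$-probability at least $1/2$. In both cases there is $E\subset A$ with

$$U(E)\ge1/(6nD^2),\qquad d^*(\theta,z(a))\ge D/3\quad(a\in E).$$

*A probe detects this.* Take the least $i\ge0$ with $2^i\ge D^{-2}$. Since $D^2\le2$, we have $2^i\le2D^{-2}$. So at least $Q^3nD^2/2$ points are drawn for this $i$. By Lemma 1, one of them lies in $E$ except with probability $e^{-Q^3/48}$. This point $a$ is kept, by (3).

Follow the division points of $[\theta,z(a)]$ up to the first one at $d^*$-distance at least $D/(10K)$ from $\theta$. Every earlier division point $w$ has $L(w)>L(\theta)-3$, since otherwise (6)–(8) would give $d^*(\theta,w)\ge1/(4K)$. So all the pieces passed are kept. By the triangle inequality, one of them has

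$$d^*(w,w')\ge D/(10KQ^7)\ge DQ^{-12}.$$

As $m\ge Q^{36}D^{-2}$, Lemma 2(ii) applies. ∎

We can now prove (a). If $p\Lambda(n)>B$, the iterate $0$ already has error at most $p\Lambda(n)$. Otherwise consider the run with $\epsilon=\lceil p\Lambda(n)\rceil+23$. While the error exceeds $\epsilon$, Lemmas 3 and 4 show that each step (4) decreases $|\theta-\theta^*|^2$ by at least $1/(4Q^2)$. This cannot continue for $5Q^2$ steps. Hence some iterate has error at most $p\Lambda(n)+24$, and by (3) the final selection adds at most $2$. ∎

### Proof of part (b)

We hide the minimizer in a simplex. Finding a lower value then means hitting a homothetic copy of the simplex, a problem related to the covering bounds of [15]. The exponential profile used below was suggested by the self-decomposability of the exponential law [5]. Put

$$r(\kappa)=e^{1-1/\kappa}\quad(0<\kappa\le1),\qquad r(\kappa)=1+\log\kappa\quad(\kappa\ge1),$$

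and let $\Sigma=\{z\in\mathbb R^p:z\ge0,\ \sum z_i\le p\}$. Inequalities between vectors are coordinatewise.

**Lemma 5.** *For $k\ge2$ let $W^{(k)}=\sum_{j=1}^k\log(k/j)\,\mathbf e_{I_j}$, where $\mathbf e_i$ are the unit vectors and the $I_j$ are independent and uniform on $\{1,\dots,p\}$. Then $\sum_iW^{(k)}_i\le k-1$. For every $z\in\Sigma$ and $\kappa>0$,*

$$P(z\ge\kappa W^{(k)})\le8k\,e^{-(k-1)r(\kappa)}.$$

*Proof.* The first claim is the inequality $k!\ge e(k/e)^k$. Let $f(v)$ be the fraction of coordinates of $z$ that are at least $\kappa v$. Then $f$ is nonincreasing, $f\le1$, and $\int_0^\infty f\le1/\kappa$. By independence and monotonicity,

$$\log P(z\ge\kappa W^{(k)})\le\sum_{j<k}\log f(\log(k/j))\le k\int_0^{\log k}e^{-v}\log f(v)\,dv .$$

Put $v_0=-\log\kappa$ if $\kappa\ge1$, and $v_0=1/\kappa-1$ otherwise. If $v_0>\log k$, then $(k-1)r(\kappa)<1$ and the claim is trivial. Otherwise, $\log x\le x-1$ gives

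$$e^{-v}\log f\le\begin{cases}e^{-v_0}(f-1),&0\le v<v_0,\\ e^{-v_0}f-e^{-v}(v-v_0+1),&v\ge v_0.\end{cases}$$

Integrating, we bound the logarithm of the probability by $-kr(\kappa)+\log k+2-v_0$. Finally, $-v_0\le r(\kappa)$. ∎

Let $H^2(y,y')=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$, where $(p_k)$ and $(p_k')$ are the laws of $q(y+\eta)$ and $q(y'+\eta)$.

**Lemma 6.** *Let $\mathcal S$ be a set of $J$ integers, all at least $2$, with maximum $k^*$. Let $\epsilon>0$ satisfy $2\epsilon k^*p^{3/2}\le B$, and put*

$$R(u)=\max_{k\in\mathcal S}\ (k-1)\,r\Big(\frac{pu}{J\epsilon k}\Big).$$

*Fix a level $y$. Let $\chi:[0,\infty)\to[0,2]$ be nondecreasing, with $\chi(0)=0$, $\chi(1)=2$ and $\chi(u)\ge H^2(y,y-u)$. Suppose that for some $\delta\in(0,1]$*

$$8k^*\chi(u)e^{-R(u)}\le\delta\quad(u>0),\qquad (N+1)\,\delta\log(6/\delta)\le1/100. \tag{11}$$

*Then $\epsilon_N\ge\epsilon-1$.*

*Proof.* By periodicity we may take $y\in[0,1)$. Define the random vector

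$$x=\frac1J\sum_{k\in\mathcal S}\frac pk\Big(W^{(k)}+\frac{\mathbf 1}{2p}\Big).$$

It satisfies $x_i\ge1/(2k^*)$ and $\sum x_i\le p-1/(2k^*)$. With $z=p\theta$, put

$$\tau(z)=\min_i\frac{z_i}{x_i},\qquad \Omega(z)=2\epsilon k^*\max\Big\{-\min_iz_i,\ \sum_iz_i-p\Big\},$$

$$L_x(\theta)=y+\max\{-\epsilon\tau(z),\Omega(z)\},\qquad L_0(\theta)=y+\max\{0,\Omega(z)\}.$$

The function $L_x$ is convex and $B$-Lipschitz, with $L_x(0)=y$ and $L_x(x/p)\le y-\epsilon$. For $z\notin\Sigma$ we have $L_x=L_0\ge y$, so its minimizers lie in $\Sigma/p\subset D_0$. For $z\in\Sigma$ we have $L_0=y$ and $0\le L_0-L_x\le\epsilon\tau$.

Fix $\theta$. By Lemma 5, $P(L_0(\theta)-L_x(\theta)\ge u)\le8k^*e^{-R(u)}$ for $u>0$. So the variable $Y_x(\theta)=\chi(L_0(\theta)-L_x(\theta))$ satisfies $P(Y_x(\theta)\ge v)\le\delta/v$, and hence

$$\mathrm EY_x(\theta)\le\delta\log(6/\delta).$$

Take any method, with queries $\theta_1,\dots,\theta_N$ and output $\theta_{N+1}$. Let $\mathcal E_x$ be the event that $\sum_{j\le N+1}Y_x(\theta_j)\le1/25$. When the method is run on $L_0$, these points are independent of $x$. By (11) and Markov's inequality, we can fix $x$ so that $\mathcal E_x$ has probability at least $3/4$ under $L_0$.

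Stop the method as soon as it selects a point that takes the sum above $1/25$, before measuring there. Let $Z$ be the likelihood ratio of the stopped transcript, for $L_x$ against $L_0$. Let $\alpha_j\ge1-Y_x(\theta_j)/2$ be the Hellinger affinity of the two laws of the $j$th measurement. Successive conditioning gives

$$\mathrm E_{L_0}\Big[\sqrt Z\Big/\prod_j\alpha_j\Big]=1,\qquad \prod_j\alpha_j\ge49/50 .$$

So the stopped transcripts have affinity at least $49/50$, and total variation distance at most $1/5$. Therefore $\mathcal E_x$ has probability at least $0.55$ under $L_x$. On this event $Y_x(\theta_{N+1})<2$, which implies $L_x(\theta_{N+1})>y-1$. ∎

We shall use one simple estimate of $R$. If $\mathcal S=\{k_0,2k_0,4k_0,\dots,k^*\}$, choose the largest $k\le pu/(J\epsilon)$ in $\mathcal S$. This gives

$$R(u)\ge\min\Big\{\frac{pu}{2J\epsilon},\,k^*\Big\}-1\qquad\text{whenever }\frac{pu}{J\epsilon}\ge k_0. \tag{12}$$

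For $k_0=2$ the bound holds for all $u>0$.

Now let the noise be unimodal, and let $y\in[0,1)$, $0<u\le1$ and $D=D(y,u)$. We claim that

$$H^2(y,y-u)\le Q^9D^2+1/n'. \tag{13}$$

The sequence $(p_k)$ is unimodal, so each $p_k$ dominates all terms on its right or all terms on its left. Let $|k|\le K$ and consider the first case; the second is symmetric. Then $S_k(y)\le3Kp_k+\nu_0$ with $\nu_0$ negligible. For $j=k,k+1$,

$$|S_j(y)-S_j(y-u)|\le D\big(2\sqrt{S_k(y)}+D\big).$$

Hence $t=|\sqrt{p_k}-\sqrt{p_k'}|$ satisfies

$$t\max\{t,\sqrt{p_k}\}\le|p_k-p_k'|\le4D\sqrt{3Kp_k}+4D^2+2\nu_0,$$

and so $t^2=O(KD^2+\nu_0)$. Summing over $|k|\le K$ proves (13), since the other cells have negligible mass.

Take $0<\lambda<\Lambda(n')$. By (5) there is $y\in[0,1)$ with $n'D(y,u)^2\le e^{u/\lambda}$ for all $0<u\le1$. By (7), $D(y,1)\ge1/(3K)$. We may assume $C\ge18$, and then $\lambda\le2/\log n'$.

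Apply Lemma 6 with $J=\lceil\log_2\log n'\rceil$, $\mathcal S=\{2,4,\dots,2^J\}$, $\epsilon=p\lambda/(2J)$, and

$$\chi(u)=\min\{2,\ Q^9D(y,u)^2+1/n'\}\qquad(u>0).$$

We have $\chi(1)=2$ and $2\epsilon k^*\le4p$, as required. By (12), $e^{-R(u)}\le e(e^{-u/\lambda}+1/n')$. So the first condition in (11) holds with $\delta=Q^{11}/n'$ for $u\le1$, and for $u>1$ by monotonicity of $R$. The second condition holds by the choice of $n'$. Letting $\lambda\uparrow\Lambda(n')$ completes the proof of Theorem 1. ∎

## 4 Tuning the noise

For Gaussian noise the doubly logarithmic gap in Theorem 1 can be removed. On most of the subcritical range the constants agree as well.

**Theorem 2.** *Let $\eta\sim\mathcal N(0,\sigma^2)$. Let $p\to\infty$, with $N,B,\sigma$ depending on $p$ in such a way that*

$$B\ge4p^3h,\qquad0\le\sigma\le B/2,\qquad\log(B/h)=o(\log N),\qquad\log N=o(p),$$

*and $\sigma\sqrt{8\log N}/h\to\rho\in[0,\infty]$. Put $E_N=\epsilon_N\log N/(ph)$.*

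*(i) If $\rho\le0.9$, then $E_N\to\frac14(1+\sqrt{1-\rho})^2$.*

*(ii) If $\rho<1$, then, for an absolute constant $c_1>0$,*

$$\frac{c_1}{\log(e/(1-\rho))}\le\liminf E_N\le\limsup E_N\le\tfrac14(1+\sqrt{1-\rho})^2 .$$

*(iii) If $\rho>1$, then $\epsilon_N\le27h$ for all large $p$.*

*All the upper bounds are attained by the method of Section 2.*

*Proof.* Condition (1) holds. Write $\ell=\log N$, so that $\log Q=o(\ell)$ and $\log n\sim\ell$ for $n=NQ^{-C}$. The *thresholds* of $q$ are the points of $\mathbb Z+1/2$.

For $0<b<1/2$ put $w=\sqrt{1-2b}$, $\lambda=4/(1+w)^2$ and

$$f(u)=1-(1-b-u)_+^2/b^2 .$$

Then $f\le1$, and $f\le0$ on $[0,w^2]$. Direct calculation gives, for $u=\kappa w\le1-b$,

$$f(u)=\lambda w\Big[\kappa-\frac{w}{(1-w)^2}(\kappa-1)^2\Big]. \tag{14}$$

In particular $f(u)\le\lambda u$ for all $u\ge0$, with equality at $u=w$.

*Upper bounds.* Let $\bar\Phi$ be the standard normal tail, whose hazard rate exceeds $1/2$ on $[0,\infty)$. Let $x$ be the distance from $[y-u,y]$ to the nearest threshold. The interval has a subinterval of length $u/2$ that lies on one side of this threshold, at distance $x$ from it. Therefore

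$$D(y,u)^2\ge\bar\Phi(x/\sigma)\big(1-e^{-u/(8\sigma)}\big)^2 .$$

If $\rho>0$, it follows that, uniformly in $y$ and $u\in[1/p,1]$,

$$\log(nD(y,u)^2)\ge\ell\,\big(1-4x^2/\rho^2-o(1)\big). \tag{15}$$

If $\rho>1$, take $u=1/p$. Since $x\le1/2$, the right side of (15) tends to infinity. So eventually $p\Lambda(n)\le1$, and Theorem 1(a) gives (iii).

If $0<\rho<1$, take $b=\rho/2$ and fix $0<b'<b$. When $y$ is within $b'$ of the next threshold above it, the choice $u=1/p$ makes the ratio in (5) at most $1/p=o(1/\ell)$. Otherwise take $u=w+b-b'$. Then $x\le1-b-w$, so the right side of (15) is at least $\ell(f(w)-o(1))$. Thus

$$\limsup\ell\Lambda(n)\le\frac{w+b-b'}{\lambda w}.$$

Letting $b'\uparrow b$ and using $\ell=o(p)$ gives the upper bound $1/\lambda$ in (ii).

If $\rho=0$, the choice $u=1$ and (7) give $\limsup\ell\Lambda(n)\le1$.

*Lower bounds.* Fix $b\in(\rho/2,1/2)$ and $\gamma>0$ with $(1+\gamma)\rho^2<4b^2$, and put $\ell'=(1+\gamma)\ell$. For large $p$ we have $P(\eta\ge x)\le\exp(-\ell'x^2/b^2)$ for all $x\ge0$.

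Place $y$ at distance $b$ below a threshold. The readings $q(y+\eta)$ and $q(y-u+\eta)$ agree unless $\eta\ge b$ or $\eta<-(1-b-u)$. The squared Hellinger distance is at most twice the probability of disagreement. So in Lemma 6 we may use

$$\chi(u)=\min\{2,\ 4\exp(\ell'(f(u)_+-1))\}\qquad(u>0).$$

Condition (11) then holds for large $p$, with $\delta=O(\ell e^{-\ell'})$, provided that

$$k^*=O(\ell),\qquad R(u)\ge\ell'f(u)_+-1\quad(u>0). \tag{16}$$

For (i) we use the inequality

$$r(\kappa)\ge\kappa-\tfrac23(\kappa-1)^2. \tag{17}$$

For $\kappa\ge1$ it follows from $\log(1+v)\ge v-v^2/2$. For $\kappa=1/(1+v)<1$ it reads $1-(1+v)e^{-v}\le\frac23v^2/(1+v)$. Both sides vanish at $v=0$, and their derivatives are ordered because $3(1+v)^2\le2(2+v)e^v$.

If $\rho\le0.9$ and $b$ is close enough to $\rho/2$, then $w/(1-w)^2\ge2/3$. Indeed, this ratio increases with $w$ and exceeds $0.676$ at $w=\sqrt{0.1}$. By (14) and (17), $f(u)\le\lambda w\,r(u/w)$ for $u\le1-b$. The same holds for larger $u$, since there $f$ is constant and $r$ increases.

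Take $\mathcal S=\{k\}$ with $k=\lceil\lambda w\ell'\rceil+1$, and $\epsilon=pw/k$. Then (16) holds, and $2\epsilon k\le2p$. Lemma 6 gives $\liminf E_N\ge1/(\lambda(1+\gamma))$. Letting $\gamma\downarrow0$ and $b\downarrow\rho/2$ proves (i).

For (ii) take

$$k_0=\lceil w^2\ell'\rceil,\qquad J=1+\lceil\log_2w^{-2}\rceil,\qquad\mathcal S=\{k_0,2k_0,\dots,2^{J-1}k_0\},\qquad\epsilon=\frac p{8J\ell'} .$$

Eventually $\ell'\le k^*\le3\ell'$, so $2\epsilon k^*\le p$. For $u\le w^2$ we have $f(u)\le0$. For $u\ge w^2$, (12) gives

$$R(u)\ge\ell'\min\{4u,1\}-1\ge\ell'f(u)-1 .$$

So (16) holds, and $\liminf E_N\ge1/(8J(1+\gamma))$. Choosing $w^2=(1-\rho)/2$ and $\gamma\le1$ proves (ii). ∎

An informal comparison shows why (2) requires more than a reduction to bounded errors. Averaging $N^{v^2}$ readings at each point leaves an unresolved window of width about $(1-\rho v)h$, and pays for $N^{1-v^2}$ points. Treating that window as an arbitrary error leads, by the case $\rho=0$, to a constant no better than

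$$\min_{0\le v<1}\frac{1-\rho v}{1-v^2}=\frac{1+\sqrt{1-\rho^2}}2 .$$

At $\rho=0.9$ this is about $0.72$, whereas the true constant is about $0.43$.

Since the method does not use the noise law, the intensity can also be chosen empirically. Suppose that $J\le Q$ settings are available, each satisfying (1). Run the method once with each setting, and compare the outputs by coarse readings taken at one common setting. This takes $O(JN)$ measurements. By Theorem 1(a) and (3), with probability at least $0.98$ the error is at most $28h$ plus the smallest of the $J$ values of $p\Lambda(n)$.

## 5 Conclusion

In the high-dimensional regime of Theorem 2, Gaussian noise removes the dimension-dependent error caused by quantization at the sharp level $\sigma=h/\sqrt{8\log N}$. Up to nine tenths of that level, the asymptotic minimax error is given by (2), and knowing the noise law does not reduce it. For unimodal laws satisfying (1), the one-dimensional quantity (5) determines the error up to the factors stated in Theorem 1.

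The polynomial overhead of our method is large, and we make no claim of practical efficiency. The main question left open is the exact constant for $0.9<\rho\le1$, and in particular whether it tends to zero as $\rho\uparrow1$.
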